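\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\begin{document}

\title{Universal Stabilizer Design under Scalar Control-Dependent Noise: The First Moment Is the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven searches for a stabilizer of a stochastic system usually rely on repeated experiments. This paper studies what can be achieved on a single trajectory with no model. The plant is a linear It\^o system driven by one Wiener process. Its output $y=Hx$ is measured exactly and contains the control-dependent noise ($HD\ne0$). We construct one sampled-data output-feedback law, whose sampling period may shrink with time, that knows neither the matrices nor the order of the plant. For every such plant that is mean-square stabilizable and detectable, the first moment of the state decays exponentially. It does so at any rate below the best root-mean-square rate available with a known model. The moment order is sharp: for each $r>1$, there are two mean-square stabilizable scalar plants whose $r$th moments cannot both be kept bounded by one law with finite expected input energy on bounded intervals. The loss is due to a single number, the signal-to-noise ratio of one entry of the high-frequency gain. When only this number is known, one law attains every mean-square rate below the optimal one. On compact sets of observable plants that share this number and satisfy the usual solvability conditions, the optimal indefinite linear quadratic cost can also be approached arbitrarily closely.
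\end{abstract}

\section{Introduction}

Policy iteration (PI) for linear quadratic control can only evaluate a gain that already stabilizes the plant. When the model is unknown, producing this first stabilizer is a control problem in its own right. Multiplicative noise makes it harder, because the input that should reduce the state also injects noise into it \cite{willems}.

Earlier work on stabilization without a model follows two lines. The first computes a stabilizer from experiments, by deforming a stable auxiliary problem into the original one \cite{chen,perdomo}. For It\^o systems with state- and control-dependent noise, Cao, Wang and Cao \cite{cao} do so by translating the spectrum of the stochastic Lyapunov operator. They then solve an indefinite stochastic linear quadratic (SLQ) problem by PI. A related homotopy for games appears in \cite{handwerker}. The model-free guarantees in \cite{cao} assume that the full state is measured and that the expectations in the regression equations are exact. In practice these expectations are estimated from many reset trajectories.

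The second line, universal adaptive control, learns on the trajectory that it must stabilize. For deterministic plants, Nussbaum \cite{nussbaum} showed that the sign of the high-frequency gain need not be known. M\aa rtensson \cite{martensson} showed that the order of a stabilizing compensator is enough, and \cite{fu} obtained exponential stability on compact sets of plants by switching. For stochastic plants, there are adaptive designs for structured classes with stability in probability \cite{deng}. Limits to adaptation are known for nonlinear discrete-time plants \cite{xie} and for Markov jump systems \cite{guo}. We know of no counterpart of M\aa rtensson's theorem for the moments of It\^o plants with control-dependent noise. Even with a known model, linear output-feedback design under multiplicative noise leads to coupled nonlinear matrix inequalities \cite{hinrichsen}.

The deterministic arguments do not carry over. Under multiplicative noise, a large state does not improve the signal-to-noise ratio. The data can therefore favor a wrong model for a time $t$ with a probability that is only exponentially small in $t$. On this event the state grows exponentially, and it may dominate the moments. This paper determines which moments survive. Throughout, the plant has one Wiener process, an exactly measured output $y=Hx$, and $HD\ne0$. The main contributions are as follows.

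1) One sampled-data law, depending only on the numbers of inputs and outputs, stabilizes the first moment of every mean-square stabilizable and detectable plant of this kind, whatever its order (Theorem~\ref{thm:main}). Its first-moment decay rate is at least the best root-mean-square rate for the known model. For this class of plants, neither the moment order nor the rate guarantee can be improved (Theorem~\ref{thm:limits}).

2) One real number $\theta$, the ratio of an entry of $HB$ to the modulus of the same entry of $HD$, is sufficient prior information for mean-square stabilization at the optimal rate (Theorem~\ref{thm:main}). In contrast to Nussbaum's theorem, $|\theta|$ is not sufficient. The construction also gives a separation principle for nonlinear output feedback (Corollary~\ref{cor:sep}). On compact sets of observable plants with known $\theta$, it solves the indefinite SLQ problem of \cite{cao} to any accuracy on one trajectory, under the solvability assumptions made there (Corollary~\ref{cor:slq}).

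Several ingredients are classical. The change of measure for an unknown drift is standard in Bayesian portfolio theory, where learning is known not to restore the known-model strategy over long horizons \cite{bauerle}. The lower bound is a two-point Hellinger argument \cite{lecam}. We also use exponential weights \cite{cesa}, likelihoods biased toward good performance \cite{kumar}, and uniqueness of bilinear realizations \cite{isidori}. The main new steps are a gain-selection rule whose loss does not grow with the number of candidate models, and a probe of arbitrarily small energy that recovers the driving noise from the output.

Section~\ref{II} formulates the problem and states the lower bounds. Section~\ref{III} treats a plant that is known except for $\theta$. Section~\ref{IV} develops the model-free law. Section~\ref{V} gives examples, and Section~\ref{VI} concludes.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_m$ is the standard basis of $\R^m$. The symmetric $n\times n$ matrices form the space $\mathbb S^n$, and $X>0$ ($X\ge0$) means positive (semi)definite. For a linear operator $\mathcal L$, $s(\mathcal L)$ is the largest real part of its eigenvalues. A \emph{word} in two square matrices is a finite product of them, the empty word being the identity. The letter $c$ denotes a finite constant that may change from line to line.

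\section{Problem formulation and preliminaries}\label{II}

\subsection{Problem formulation}

A plant $M=(A,B,C,D,H)$ of order $n$ is the system
\begin{equation}\label{plant}
\dd x=(Ax+Bu)\dd t+(Cx+Du)\dd w,\qquad y=Hx,
\end{equation}
where $x(0)=x_0\in\R^n$, $u\in\R^m$, $y\in\R^p$, and $w$ is a scalar standard Wiener process. The setting of \cite{cao} is $H=I$.

\begin{definition}[Control laws]\label{def:law}
A \emph{control law} gives $u(t)$ as a progressively measurable function of the past output and, possibly, of an independent random seed. For the plants to which it is applied, the closed loop must have a weak solution that is unique in law on bounded intervals, with $\E\int_0^T|u|^2\dd t<\infty$ for every $T$. A law is \emph{sampled-data} if there is a deterministic, locally finite set of sampling times such that $u$ is constant between them and is a Borel function of the samples of $y$ taken so far.
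\end{definition}

The lower bounds below hold for all control laws. The laws that we construct are sampled-data.

For a gain $K$, let $A_K=A-BK$, $C_K=C-DK$, and
\[
\mathcal L_K(Z)=A_KZ+ZA_K^\top+C_KZC_K^\top,\qquad Z\in\mathbb S^n.
\]
Let $\mathcal N$ be the largest subspace of $\ker H$ that is invariant under $A$ and $C$. The plant is \emph{observable} if $\mathcal N=\{0\}$.

\begin{definition}[Optimal spectral abscissa]
Let $s_{\rm c}(M)=\inf_Ks(\mathcal L_K)$. Let $s_{\rm o}(M)$ be the spectral abscissa of the Lyapunov operator of the restrictions of $A$ and $C$ to $\mathcal N$, with $s_{\rm o}=-\infty$ if $\mathcal N=\{0\}$. Set
\[
s_*(M)=\max\{s_{\rm c}(M),s_{\rm o}(M)\}.
\]
The plant is \emph{mean-square stabilizable} if $s_{\rm c}<0$, and \emph{detectable} if $s_{\rm o}<0$.
\end{definition}

\begin{asm}\label{asm}
$HD\ne0$.
\end{asm}

For $H=I$, this says only that the noise depends on the control. The position $(i,j)$ of the first nonzero entry of $HD$, in lexicographic order, is called the \emph{pivot}. Define
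\begin{equation}\label{theta}
\sigma=|(HD)_{ij}|,\qquad \theta(M)=(HB)_{ij}/\sigma .
\end{equation}

\begin{problem}[Universal stabilizer design]
Find the orders $r$ for which a single control law makes $\E|x(t)|^r\to0$ for every mean-square stabilizable and detectable plant satisfying Assumption~\ref{asm}.
\end{problem}

\begin{thm}[Limits of feedback]\label{thm:limits}
The following hold.
\begin{enumerate}
\item If a control law gives $e^{-\lambda t}\E|x(t)|^2\to0$ for a plant $M$ and all $x_0$, then $\lambda>s_*(M)$.
\item Let $a\in\R$ and $\vartheta>0$. The scalar plants
\begin{equation}\label{pair}
M_\pm:\quad \dd x=(ax\pm\vartheta u)\dd t+u\,\dd w,\quad y=x,
\end{equation}
have $\theta(M_\pm)=\pm\vartheta$ and $s_*(M_\pm)=2a-\vartheta^2$. Every control law satisfies, for all $r\ge1$ and $t\ge0$,
\begin{equation}\label{lower}
\max_\pm\ \E_\pm|x(t)|^r\ge e^{(ra-\vartheta^2/2)t}|x_0|^r .
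\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

\begin{remark}\label{rem:sharp}
Given $r>1$, take $\vartheta=1$ and $1/(2r)<a<1/2$. Both plants are mean-square stabilizable, but the right side of \eqref{lower} diverges for $x_0\ne0$. For $r=1$, the exponent in \eqref{lower} equals $s_*/2$. Thus the most that a universal law can guarantee is first-moment decay with exponent $s_*/2$. Adding inactive inputs and zero outputs gives the same conclusion for all $m$ and $p$.
\end{remark}

\subsection{Preliminaries}

Under $u=-Kx$, the matrix $\E[xx^\top]$ evolves by $e^{t\mathcal L_K}$. Hence $s(\mathcal L_K)<\lambda$ if and only if $e^{-\lambda t}\E|x(t)|^2\to0$ for all $x_0$. This is also equivalent to $\mathcal L_K(X)<\lambda X$ for some $X>0$ \cite{zhang,damm}.

We often use the following standard consequence of the Burkholder--Davis--Gundy inequality \cite{karatzas}. If $\dd z=(Az+f)\dd t+(Cz+g)\dd w$ and $q\ge1$, then
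\begin{multline}\label{est}
\E\sup_{t\le T}|z(t)|^q\le c\,\E|z(0)|^q\\
+c\,\E\Big(\int_0^T(|f|^2+|g|^2)\dd t\Big)^{q/2},
\end{multline}
where $c$ depends only on $q$ and on bounds for $T$, $A$ and $C$.

The next lemma is the dual form of the matrix inequality test for stabilizability \cite{rami2000}.

\begin{lemma}[Certificate of slow decay]\label{lem:cert}
One has $s_{\rm c}(M)\ge\lambda$ if and only if there is a nonzero $P\ge0$ such that, for all $x$ and $u$,
\begin{equation}\label{cert}
2x^\top P(Ax+Bu)+(Cx+Du)^\top P(Cx+Du)\ge\lambda x^\top Px.
\end{equation}
Consequently, passing to the quotient by $\mathcal N$ does not increase $s_{\rm c}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

Replacing $(C,D,w)$ by $(-C,-D,-w)$ leaves \eqref{plant} unchanged. We therefore assume $(HD)_{ij}=\sigma>0$ from now on. With $\theta=\theta(M)$, set
\[
A^\circ=A-\theta C,\quad B^\circ=B-\theta D,\quad Y(t)=w(t)+\theta t.
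\]
The plant becomes
\begin{equation}\label{normal}
\dd x=(A^\circ x+B^\circ u)\dd t+(Cx+Du)\dd Y,
\end{equation}
and $(HB^\circ)_{ij}=0$. Now $\theta$ enters only through the drift of $Y$.

\begin{definition}[Compact class]
A \emph{compact class} $\mathscr K$ is a finite union of compact sets of pairs $(M,\lambda)$, where $M$ is observable, Assumption~\ref{asm} holds, and $\lambda>s_{\rm c}(M)$. Within each of these sets, the order and the pivot are fixed.
\end{definition}

On a compact class, the orders are at most some $\bar n$, the function $\theta$ is continuous, and $\sigma_0\le\sigma\le1/\sigma_0$ for some $\sigma_0>0$. Let $O_M$ stack the matrices $HW$ over all words $W$ in $(A^\circ,C)$ of length at most $2\bar n$. Its kernel is $\mathcal N=\{0\}$, so its smallest singular value is bounded below on $\mathscr K$. The \emph{data} of a plant at a state $\xi$ are
\[
\mathscr D(M,\xi)=O_M\begin{bmatrix}\xi&B^\circ&D\end{bmatrix}.
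\]
In particular, $|\xi|\le c|\mathscr D(M,\xi)|$. Let $V(M,\xi)$ be the smallest subspace that is invariant under $A^\circ$ and $C$ and contains $\xi$ and the columns of $B^\circ$ and $D$. A trajectory from $\xi$ stays in $V(M,\xi)$. Restricting the plant to this subspace does not increase $s_{\rm c}$.

\begin{lemma}[Plants with equal data]\label{lem:iso}
Suppose that $\mathscr D(M,\xi)=\mathscr D(M',\xi')$ for two plants in $\mathscr K$. Then there is a linear isomorphism $\Psi:V(M,\xi)\to V(M',\xi')$, with $\Psi\xi=\xi'$, that transforms the restriction of \eqref{normal} for $M$ into that for $M'$. Its norm is bounded by a constant that depends only on $\mathscr K$.
\end{lemma}

\begin{proof}
Connect the two systems \eqref{normal} in parallel, with output $Hx-H'x'$. This system has order at most $2\bar n$, so its unobservable subspace is $\{(x,x'):O_Mx=O_{M'}x'\}$. By assumption, this subspace contains $(\xi,\xi')$ and the columns of both input matrices. It therefore contains the invariant subspace that they generate. The latter projects onto $V(M,\xi)$ and onto $V(M',\xi')$. Since $O_M$ and $O_{M'}$ are injective, it is the graph of an isomorphism $\Psi$. Invariance of the graph gives the transformation property, and $O_{M'}\Psi=O_M$ on $V(M,\xi)$ gives the bound.
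\end{proof}

\section{Model-based design via spectral criteria}\label{III}

In this section, the matrices in \eqref{normal} are known, and both $x$ and $Y$ are observed. Only the drift of $Y$ is unknown. Let $\PP_\vartheta$ be the law under which $Y(t)-\vartheta t$ is a Wiener process. By Girsanov's theorem, on $[0,T]$,
\begin{equation}\label{girs}
\dd\PP_\vartheta/\dd\PP_0=\exp\big(\vartheta Y(T)-\vartheta^2T/2\big).
\end{equation}
Let $\mathcal L^\vartheta_K$ be the Lyapunov operator of $(A^\circ+\vartheta C,B^\circ+\vartheta D,C,D)$.

Algorithm~\ref{alg:mb} gives each candidate drift a score, which is its log-likelihood corrected by its decay rate. It averages the candidates with slowly varying weights. It then uses the gain of a candidate near the average. The averaged plant itself need not be stabilizable.

\begin{algorithm}[t]
\caption{Gain selection for an unknown drift}\label{alg:mb}
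\begin{algorithmic}[1]
\State \textbf{Input:} triples $(\vartheta_l,\lambda_l,K_l)$, $1\le l\le N$, with $s(\mathcal L^{\vartheta_l}_{K_l})<\lambda_l$; numbers $\tau,\eta>0$.
\For{$t=0,\tau,2\tau,\dots$}
\State Set $S_l(t)=\vartheta_lY(t)-(\vartheta_l^2+\lambda_l)t/2$.
\State Set $\mu_l=e^{\eta S_l(t)}/\sum_{l'}e^{\eta S_{l'}(t)}$ and $\bar\vartheta=\sum_l\mu_l\vartheta_l$.
\State Let $l_*$ be the first minimizer of $(\vartheta_l-\bar\vartheta)^2+\lambda_l$.
\State Apply $u=-K_{l_*}x$ on $[t,t+\tau)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[From second to first moments]\label{prop:core}
Let $\Theta\subset\R^2$ be compact, and suppose that $\inf_Ks(\mathcal L_K^\vartheta)<\lambda$ for all $(\vartheta,\lambda)\in\Theta$. Then there are $\varepsilon>0$ and inputs to Algorithm~\ref{alg:mb} such that
\[
\E_\vartheta|x(T)|\le N^{1/\eta}e^{(\lambda/2-\varepsilon)T}|x_0|
\]
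for all $(\vartheta,\lambda)\in\Theta$ and all multiples $T$ of $\tau$.
\end{proposition}

\begin{proof}
\emph{Step 1: the candidates.} Each $(\vartheta',\lambda')\in\Theta$ has a gain $K$ and a number $\varepsilon'>0$ such that $s(\mathcal L_K^\vartheta)<\lambda'-7\varepsilon'$ for $|\vartheta-\vartheta'|\le\varepsilon'$. Cover $\Theta$ by finitely many of the open squares with centers $(\vartheta',\lambda')$ and half-widths $\varepsilon'$. Let $\varepsilon$ be the smallest half-width. On each interval $[\vartheta'-\varepsilon',\vartheta'+\varepsilon']$, place a grid of mesh at most $\sqrt\varepsilon$ that includes the endpoints. Assign to its points the gain $K$ and the rate $\lambda'-7\varepsilon'$.

These are the triples. Every $(\vartheta,\lambda)\in\Theta$ has indices $l,l'$ with
\begin{equation}\label{grid}
\vartheta_l\le\vartheta\le\vartheta_{l'}\le\vartheta_l+\sqrt\varepsilon,\qquad
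\lambda_l=\lambda_{l'}\le\lambda-6\varepsilon .
\end{equation}
There is $\kappa\ge1$ such that, for every $l$, the gain $K_l$ gives $\E_{\vartheta_l}|x(t)|^2\le\kappa^2e^{\lambda_lt}|x(0)|^2$. Choose $\tau$ with $2\kappa\le e^{\varepsilon\tau}$.

\emph{Step 2: one period.} Let $U(t)=\eta^{-1}\log\sum_le^{\eta S_l(t)}$. Fix a decision time $t$ and condition on the past. Write $\vartheta_*=\vartheta_{l_*}$, $\lambda_*=\lambda_{l_*}$, and
\[
\zeta=Y(t+\tau)-Y(t),\qquad d_l=\vartheta_l\zeta-(\vartheta_l^2+\lambda_l)\tau/2 .
\]
Hoeffding's lemma bounds the increment of $U$:
\[
\Delta U=\frac1\eta\log\sum_l\mu_le^{\eta d_l}\le\sum_l\mu_ld_l+\frac\eta2\max_ld_l^2 .
\]
Let $\Lambda=\exp(\vartheta_*\zeta-\vartheta_*^2\tau/2)$. By the Cauchy--Schwarz inequality and \eqref{girs},
\begin{equation}\label{cs}
\E_0\big[|x(t+\tau)|e^{\Delta U}\big]\le\kappa e^{\lambda_*\tau/2}|x(t)|\,\big(\E_0[e^{2\Delta U}/\Lambda]\big)^{1/2}.
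\end{equation}
Under $\PP_0$, $\zeta$ is normal with mean $0$ and variance $\tau$. Completing the square gives
\[
\E_0[e^{2\Delta U}/\Lambda]\le e^{\chi\tau}\,\widetilde\E\exp\big(\eta\max_ld_l^2\big).
\]
Here $\zeta$ is normal with mean $(2\bar\vartheta-\vartheta_*)\tau$ and variance $\tau$ under $\widetilde\E$, and
\begin{align*}
\chi&=\tfrac12(2\bar\vartheta-\vartheta_*)^2+\tfrac12\vartheta_*^2-\sum_l\mu_l(\vartheta_l^2+\lambda_l)\\
&=(\vartheta_*-\bar\vartheta)^2-\sum_l\mu_l\big[(\vartheta_l-\bar\vartheta)^2+\lambda_l\big].
\end{align*}
A minimum does not exceed an average, so the choice of $l_*$ gives $\chi\le-\lambda_*$. The mean of $\zeta$ under $\widetilde\E$ is bounded independently of the weights. We can thus fix $\eta>0$ so small that $\widetilde\E\exp(\eta\max_ld_l^2)\le4$ in all cases. The right side of \eqref{cs} is then at most $2\kappa|x(t)|$. By iteration,
\begin{equation}\label{pot}
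\E_0\big[|x(T)|e^{U(T)}\big]\le N^{1/\eta}e^{\varepsilon T}|x_0| .
\end{equation}

\emph{Step 3: change of measure.} Let $l,l'$ be as in \eqref{grid}. On $[\vartheta_l,\vartheta_{l'}]$, the exponent in \eqref{girs} exceeds its linear interpolant by at most $\varepsilon T/8$. Since $S_l,S_{l'}\le U$,
\[
\vartheta Y(T)-\vartheta^2T/2\le U(T)+(\lambda/2-3\varepsilon+\varepsilon/8)T .
\]
Together with \eqref{pot}, this proves the claim.
\end{proof}

\begin{remark}
Using the gain of $\vartheta_*$ under the drift $\bar\vartheta$ costs $(\vartheta_*-\bar\vartheta)^2/2$ in the bound on the first-moment exponent. The likelihoods return half the variance of the candidates. For the first moment these two terms balance, however many candidates there are.
\end{remark}

\section{Model-free design via output data}\label{IV}

We now obtain from output samples everything that Section~\ref{III} took as known. Fix a compact class $\mathscr K$.

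\subsection{Recovery of the driving noise}

A \emph{noise law} on a partition $0=t_0<\dots<t_q=T$ is an input
\[
v(t)=\varphi_k\big(Y(t_1),\dots,Y(t_k)\big),\qquad t\in[t_k,t_{k+1}),
\]
with bounded Lipschitz functions $\varphi_k$. Let $x^v$ be the resulting state. Under each $\PP_\vartheta$, noise laws are dense in the square-integrable inputs that are progressive for the filtration of $Y$. This follows from the density of step processes and of Lipschitz cylinder functions.

\begin{lemma}[Emulation of noise laws]\label{lem:emul}
Given a noise law $v$ and $b,\delta>0$, there is a sampled-data law on $[0,T]$ that returns estimates $\widehat Y_k$ and has the following properties. Its input is bounded, and $\int_0^T|u|^2\dd t\le2T\sup|v|^2+2\delta$ on every path. For every plant in $\mathscr K$ and $|x_0|\le b$,
\begin{gather*}
\PP\big(\max_k|\widehat Y_k-Y(t_k)|>\delta\big)\le\delta,\\
\E\int_0^T|u-v|^2\dd t+\E\sup_{t\le T}|x-x^v|^2\le\delta .
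\end{gather*}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:emul}.
\end{proof}

The idea is as follows. The pivot output satisfies $\dd y_i=f\dd t+g\,\dd Y$. The coefficient $g$ can be measured from quadratic variation and adjusted through the input. The drift $f$ depends on hidden states and is unknown. For a small fraction of each short interval, the probe makes $g$ small and reverses its sign, so that $1/g$ averages to zero. The drift then cancels from $\int\dd y_i/g$, which leaves $Y$.

\subsection{Estimation of the data}

\begin{lemma}[Short experiment]\label{lem:data}
Given $h\in(0,1]$ and $b,\delta>0$, there is a sampled-data law on $[0,h]$, with bounded input and $\int_0^h|u|^2\dd t\le4h$ on every path, that returns an estimate $\widehat{\mathscr D}$ satisfying
\[
\PP\big(|\widehat{\mathscr D}-\mathscr D(M,x(h))|>\delta\big)\le\delta
\]
for every plant in $\mathscr K$ and $|x_0|\le b$.
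\end{lemma}

\begin{proof}
See Appendix~\ref{app:data}.
\end{proof}

\subsection{Stabilization of a compact class}

To run a law \emph{at scale} $\rho>0$ means to feed it $y/\rho$ and to multiply its input by $\rho$. Algorithm~\ref{alg:mf} uses a finite library of sampled-data laws $\Pi_d$, indexed by data values $d$. Each has a duration $T_d$ and a tolerance $\delta_d$. For the first moment, $\Pi_d$ emulates Algorithm~\ref{alg:mb} for the plants whose data equal $d$.

\begin{algorithm}[t]
\caption{One round of the model-free stabilizer}\label{alg:mf}
\begin{algorithmic}[1]
\State \textbf{Input:} $h\in(0,1]$; an integer $\nu$; an experiment from Lemma~\ref{lem:data}; a finite library $(d,\delta_d,T_d,\Pi_d)$.
\State Apply $u=0$ on $[0,h]$. Set $\rho=\max_{0\le k\le2^\nu}|y(kh2^{-\nu})|$.
\State If $\rho=0$, apply $u=0$ on $[h,2h]$ and end the round.
\State Run the experiment at scale $\rho$ on $[h,2h]$ to get $\widehat{\mathscr D}$.
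\If{$|\widehat{\mathscr D}-d|<2\delta_d$ for some library entry $d$}
\State Run the first such $\Pi_d$ at scale $\rho$ for time $T_d$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:class}
Let $r=1$, or let $r=2$ and suppose that $\theta$ is constant on $\mathscr K$. For any $h\in(0,1]$, the other inputs of Algorithm~\ref{alg:mf} can be chosen so that repeating the round gives
\[
\E\sup_{t\ge0}e^{-r\lambda t/2}\big(|x(t)|+|u(t)|\big)^r\le c_{\mathscr K}|x_0|^r
\]
for all $(M,\lambda)\in\mathscr K$ and all $x_0$. Moreover, $|u(t)|\le c\sup_{t'\le t}|y(t')|$ for every output path.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

\subsection{Main results}

\begin{thm}[Universal stabilizer]\label{thm:main}
Fix $m$ and $p$.
\begin{enumerate}
\item There is a sampled-data law with the following property. For every plant $M$ of any order satisfying Assumption~\ref{asm}, and every $\lambda>s_*(M)$, there is $c=c(M,\lambda)$ such that, for all $x_0$,
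\[
\E\sup_{t\ge0}e^{-\lambda t/2}\big(|x(t)|+|u(t)|\big)\le c|x_0| .
\]
\item For each $\theta_0\in\R$, there is a sampled-data law with the following property. For every such plant with $\theta(M)=\theta_0$, and every $\lambda>s_*(M)$, there is $c=c(M,\lambda)$ such that, for all $x_0$,
\[
\E\sup_{t\ge0}e^{-\lambda t}\big(|x(t)|^2+|u(t)|^2\big)\le c|x_0|^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $r=1$ in the first case. In the second case let $r=2$, and consider only plants with $\theta(M)=\theta_0$.

\emph{Step 1: the law.} Fix an order and a pivot. Observability, $\sigma>0$ and $\lambda>s_{\rm c}(M)$ are open conditions on $(M,\lambda)$. The vanishing of the entries of $HD$ before the pivot is a closed condition, and so is $(HB)_{ij}=\theta_0\sigma$. The resulting set of pairs is thus a countable union of compact sets. Hence there are compact classes $\mathscr K_1\subset\mathscr K_2\subset\cdots$ whose union contains all such pairs, for all orders and pivots.

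Let $c_k\ge1$ be the constant of Proposition~\ref{prop:class} for $\mathscr K_k$. Choose $T_1=0$ and, for $k\ge2$, times $T_k\ge T_{k-1}+1$ with
\[
c_1\cdots c_k\le e^{T_k/k}.
\]
On $[T_k,T_{k+1})$, run the law for $\mathscr K_k$, started afresh at $T_k$. The linear bound on $u$, with \eqref{est} and Gronwall's inequality, shows that $\E\sup_{t\le T}(|x|+|u|)^2\le c|x_0|^2$ for every plant and every finite $T$.

\emph{Step 2: observable plants.} Choose $\lambda'\in(s_*(M),\lambda)$. There is $k_0\ge2$ with $(M,\lambda')\in\mathscr K_k$ for all $k\ge k_0$. Apply Proposition~\ref{prop:class} successively from $T_{k_0}$. For $k\ge k_0$, this gives
\[
\E\sup_{[T_k,T_{k+1})}e^{-r\lambda't/2}(|x|+|u|)^r\le c\,e^{T_k/k}|x_0|^r .
\]
Multiply by $e^{-r(\lambda-\lambda')T_k/2}$ and sum over $k$. The series converges because $T_k\ge k-1$. This proves the theorem for observable plants.

\emph{Step 3: general plants.} Choose coordinates $x=(x_1,x_2)$ in which $\mathcal N=\{x_1=0\}$. Then $x_1$ is the state of the observable quotient. The quotient has the same $y$, $HB$ and $HD$. By Lemma~\ref{lem:cert}, its $s_{\rm c}$ is at most $s_*(M)$. So Step~2 bounds $(x_1,u)$ with any exponent $\lambda'\in(s_*(M),\lambda)$.

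The component $x_2$ obeys the equation on $\mathcal N$, with drift and diffusion forcing that is linear in $(x_1,u)$. For an integer $k$, split $x_2(k)$ into the free response and the responses to the forcing on $[l,l+1]$, $0\le l<k$. By \eqref{est}, the $l$th response has $L^r$ norm at most $ce^{\lambda'l/2}|x_0|$ at time $l+1$. Afterwards it moves freely. Since $s_{\rm o}<\lambda'$ and $r\le2$, conditioning at time $l+1$ shows that its $L^r$ norm at time $k$ is at most $ce^{\lambda'k/2}|x_0|$. The free response obeys the same bound. One more use of \eqref{est} gives
\[
\Big(\E\sup_{[k,k+1]}|x_2|^r\Big)^{1/r}\le c(k+1)e^{\lambda'k/2}|x_0| .
\]
Multiplying by $e^{-\lambda k/2}$ and summing completes the proof.
\end{proof}

By Theorem~\ref{thm:main} and Remark~\ref{rem:sharp}, the answer to Problem~1 is exactly $0<r\le1$. Because the supremum is inside the expectation, the state also decays exponentially on almost every path when $s_*<0$.

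\begin{cor}[Separation principle]\label{cor:sep}
A known plant satisfying Assumption~\ref{asm} can be mean-square stabilized by output feedback if and only if it is mean-square stabilizable and detectable.
\end{cor}

\begin{proof}
Combine item 1) of Theorem~\ref{thm:limits} with item 2) of Theorem~\ref{thm:main}.
\end{proof}

Finally, let $Q\in\mathbb S^p$ and $R\in\mathbb S^m$ be possibly indefinite, and set
\[
J(x_0,u)=\E\int_0^\infty(y^\top Qy+u^\top Ru)\,\dd t .
\]
An input is \emph{admissible} if $\E\int_0^\infty(|x|^2+|u|^2)\dd t<\infty$ and $\E|x(t)|^2\to0$. The standing assumptions of \cite{cao} are mean-square stabilizability and the existence of $P\in\mathbb S^n$ with
\begin{equation}\label{lmi}
\begin{bmatrix}A^\top P+PA+C^\top PC+H^\top QH&PB+C^\top PD\\B^\top P+D^\top PC&R+D^\top PD\end{bmatrix}>0 .
\end{equation}
Under them, the stochastic algebraic Riccati equation has a unique stabilizing solution $P^*(M)$. The minimum of $J$ over admissible inputs is $x_0^\top P^*(M)x_0$, and a mean-square stabilizing state feedback attains it \cite{rami2001}, \cite[Lemma~1]{cao}.

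\begin{cor}[Indefinite SLQ control on one trajectory]\label{cor:slq}
Let $\mathscr M$ be a compact set of observable plants that satisfy Assumption~\ref{asm} and have the same order, pivot and $\theta$. Suppose that each is mean-square stabilizable and admits a solution of \eqref{lmi}. For every $\varepsilon>0$, there is one sampled-data law whose input is admissible and satisfies
\[
J(x_0,u)\le x_0^\top P^*(M)x_0+\varepsilon|x_0|^2
\]
for all $M\in\mathscr M$ and all $x_0$.
\end{cor}

\begin{proof}
See Appendix~\ref{app:slq}.
\end{proof}

\section{Examples}\label{V}

\subsection{Unknown control direction}

Take $a=0.4$ and $\vartheta=1$ in \eqref{pair}, so that $s_*=-0.2$. No fixed gain stabilizes even the mean of both plants, since $u=-Kx$ gives the mean the exponent $0.4\mp K$. The universal law gives $\E|x(t)|\le c_\varepsilon e^{(-0.1+\varepsilon)t}|x_0|$ for both signs and every $\varepsilon>0$. By \eqref{lower}, no law improves the exponent $-0.1$ for both signs. Moreover, every law has $\max_\pm\E_\pm|x(t)|^2\ge e^{0.3t}|x_0|^2$. Once the sign is revealed, the second-moment exponent $-0.2$ is attainable.

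\subsection{Load-frequency control}

The three-state model in \cite{cao} has
\[
A=\begin{bmatrix}-12.5&0&5\\10&-10&0\\0&6&-0.05\end{bmatrix},\ 
B=\begin{bmatrix}12.5\\0\\0\end{bmatrix},\ 
D=\begin{bmatrix}0\\0\\0.2\end{bmatrix},
\]
and a diagonal $C$. Suppose that only the frequency is measured, so that $H=[\,0\ \ 0\ \ 1\,]$. The rows $H$, $HA$ and $HA^2$ are independent, so the plant is observable. Also $HD=0.2$ and $HB=0$, so $\theta=0$. This value is structural: the command does not act directly on the drift of the frequency.

A gain with $s(\mathcal L_K)\approx-21.91$ is reported in \cite{cao}. The law in item 2) of Theorem~\ref{thm:main} with $\theta_0=0$ therefore has at least this asymptotic mean-square decay rate. It uses only frequency samples and knows neither the parameters nor the order.

\section{Conclusion}\label{VI}

For linear It\^o plants with one Wiener process and $HD\ne0$, a universal output-feedback stabilizer exists for the first moment and for no higher moment. Knowledge of the single number $\theta$ restores mean-square stabilization at the optimal rate.

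These results establish what is possible in principle. The library and the sampling rates come from compactness arguments, and we give no bounds on their size or on the transient constants. Quantitative designs, measurement noise, several Wiener processes and the case $HD=0$ are left for future work.

\appendix

\subsection{Proofs of Lemma~\ref{lem:cert} and Theorem~\ref{thm:limits}}\label{app:limits}

\textbf{Proof of Lemma~\ref{lem:cert}.} Suppose that \eqref{cert} holds. For every progressively measurable input with $\E\int_0^t|u|^2<\infty$, It\^o's formula gives
\begin{equation}\label{growth}
\E[x(t)^\top Px(t)]\ge e^{\lambda t}x_0^\top Px_0 .
\end{equation}
Hence $s_{\rm c}\ge\lambda$.

Conversely, let $s_{\rm c}\ge\lambda$. Put $F=[A\ B]$, $G=[C\ D]$, $E=[I\ 0]$ and
\[
\mathcal T(Z)=FZE^\top+EZF^\top+GZG^\top-\lambda EZE^\top .
\]
Every $Z>0$ has blocks $X>0$, $-KX$ and $KXK^\top+X'$ for some gain $K$ and some $X'>0$. Then $\mathcal T(Z)=\mathcal L_K(X)-\lambda X+DX'D^\top$. This cannot be negative definite, because $s(\mathcal L_K)\ge\lambda$. So the convex cone $\{\mathcal T(Z):Z>0\}$ misses the open cone of negative definite matrices. By separation, there is a nonzero $P\ge0$ with $\operatorname{Tr}(P\mathcal T(Z))\ge0$ for all $Z\ge0$. Taking $Z$ of rank one gives \eqref{cert}.

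A certificate for the quotient pulls back to a certificate for $M$. This gives the last statement. \hfill$\square$

\textbf{Proof of Theorem~\ref{thm:limits}.} 1) Lemma~\ref{lem:cert} and \eqref{growth} give $\lambda>s_{\rm c}$. Now take a closed-loop solution from $x_0=0$. Add to it the free motion $z$ from $\xi\in\mathcal N$, driven by the same $w$. The output is unchanged, so the sum is a closed-loop solution from $\xi$. Both solutions have second moments $o(e^{\lambda t})$, and hence so does $z$. Thus $\lambda>s_{\rm o}$.

2) The gain $K$ gives $s(\mathcal L_K)=2a\mp2\vartheta K+K^2$, whose minimum is $2a-\vartheta^2$. Both plants have the form $\dd x=ax\,\dd t+u\,\dd Y$. Take a closed-loop solution for $M_+$ on $[0,t]$, and define $\PP_0$ and $\PP_{-\vartheta}$ on the same space by \eqref{girs}. Under $\PP_{-\vartheta}$, the same processes solve the closed loop for $M_-$.

The geometric mean of the densities of $\PP_{\pm\vartheta}$ with respect to $\PP_0$ is $e^{-\vartheta^2t/2}$. So the Cauchy--Schwarz inequality gives, for every random variable $Z\ge0$ determined by time $t$,
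\begin{equation}\label{hell}
\E_0Z\le e^{\vartheta^2t/2}(\E_+Z)^{1/2}(\E_-Z)^{1/2}.
\end{equation}
With $Z=\int_0^tu^2$, this shows that $e^{-at}x(t)$ is a true $\PP_0$-martingale. Hence $\E_0|x(t)|^r\ge e^{rat}|x_0|^r$. Taking $Z=|x(t)|^r$ in \eqref{hell} gives \eqref{lower}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:emul}}\label{app:emul}

All bounds and limits are uniform over the plants in $\mathscr K$ and $|x_0|\le b$. The law applies $u=\hat v+\omega$, where $\hat v=\varphi_k(\widehat Y_1,\dots,\widehat Y_k)$ on $[t_k,t_{k+1})$ and $\omega$ is a bounded probe. For any $\delta\in(0,1]$, we arrange that $\int_0^T|\omega|^2\dd t\le\delta$ on every path and that the probability bound holds. Since the $\varphi_k$ are bounded and Lipschitz, the remaining bound then follows from \eqref{est} by decreasing $\delta$.

Set
\[
\gamma=(HCx+HD\hat v)_i,\qquad f=(HA^\circ x+HB^\circ\hat v)_i .
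\]
By \eqref{est}, there is $\Gamma\ge1$ such that $\PP(\sup|\gamma|>\Gamma)\le\delta/2$ for every probe of energy at most $1$. Choose $\epsilon\in(0,1)$ with
\begin{equation}\label{eps}
4T(\epsilon^2+\epsilon\Gamma^2)/\sigma_0^2\le\delta/2 .
\end{equation}
Divide each $[t_k,t_{k+1}]$ into $N$ equal cells, where $N$ is large. A cell with initial time $t_{\rm c}$ and length $\Delta$ consists of a test part and a working part. We will have $|\omega|\le2\Gamma/\sigma_0$ throughout. Therefore
\begin{equation}\label{holder}
\E|x(t)-x(t')|^4\le c|t-t'|^2,
\end{equation}
with $c$ independent of $N$.

\emph{Step 1: the test part.} Apply $\omega=0,\pm e_1,\dots,\pm e_m$ in turn, each for time $\Delta/N$. Divide each of these intervals into $N$ equal sampling steps. For each output component, sum the squared increments and divide by $\Delta/N$. For component $i'$ and input direction $j'$, call the results $q_0,q_+,q_-$.

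The drift contributes $o(1)$ to these quantities. By \eqref{holder}, the state may be frozen at $t_{\rm c}$ in the diffusion coefficient. The law of large numbers for squared Gaussian increments then gives
\begin{align}
\tfrac12(q_++q_--2q_0)-(HD)_{i'j'}^2&\to0,\label{qv1}\\
\tfrac14(q_+-q_-)-\sigma\gamma(t_{\rm c})&\to0\quad\text{if }(i',j')=(i,j).\label{qv2}
\end{align}
Both limits hold in probability as $N\to\infty$, uniformly over the cells.

In the first cell, take as pivot the first position at which the statistic in \eqref{qv1} exceeds $\sigma_0^2/2$, or $(1,1)$ if there is none. Keep this choice. In every cell, solve \eqref{qv1} and \eqref{qv2} at this position, with clipping, to get estimates $\hat\sigma\in[\sigma_0,1/\sigma_0]$ and $\hat\gamma\in[-\Gamma,\Gamma]$.

Let $\mathcal G$ be the event that the pivot is correct and $\sup|\gamma|\le\Gamma$. Then $\PP(\mathcal G)\ge1-\delta/2-o(1)$. The errors are bounded on $\mathcal G$, so uniformly over the cells,
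\begin{equation}\label{err}
\E\big[\mathbf 1_{\mathcal G}\big(|\hat\sigma-\sigma|^2+|\hat\gamma-\gamma(t_{\rm c})|^2\big)\big]\to0 .
\end{equation}

\emph{Step 2: the working part.} Let $\alpha=\hat\gamma$ if $|\hat\gamma|\ge\epsilon$, and $\alpha=\epsilon$ otherwise. Set $\hat g=\alpha$ on the first fraction $1/(1+\epsilon)$ of the working part, and $\hat g=-\epsilon\alpha$ on the rest. Then $|\hat g|\ge\epsilon^2$, and over the working part of each cell,
\begin{equation}\label{cancel}
\int\dd t/\hat g=0 .
\end{equation}
With $(i,j)$ the selected pivot, apply $\omega=e_j(\hat g-\hat\gamma)/\hat\sigma$. This gives $|\omega|\le2\epsilon/\sigma_0$ on the first piece and $|\omega|\le2\Gamma/\sigma_0$ on the second. By \eqref{eps}, the total energy is at most $\delta/2+(2m+1)T/N$. This is at most $\delta$ for large $N$.

\emph{Step 3: the estimate.} Let $\mathcal W_k$ be the union of the working parts in $[0,t_k]$, and set
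\[
\widehat Y_k=\int_{\mathcal W_k}\dd y_i/\hat g .
\]
This is a finite sum of weighted sampled increments.

Suppose that the pivot is correct. Since $(HB^\circ)_{ij}=0$, we have $\dd y_i=f\dd t+g\,\dd Y$ on the working parts, where $g=\gamma+\sigma\omega_j$. By \eqref{cancel},
\begin{multline*}
\widehat Y_k-Y(t_k)=\int_{\mathcal W_k}\frac{f(t)-f(t_{\rm c})}{\hat g}\dd t\\
+\int_{\mathcal W_k}\frac{g-\hat g}{\hat g}\dd Y-\int_{[0,t_k]\setminus\mathcal W_k}\dd Y .
\end{multline*}
Let $N\to\infty$ with $\epsilon$ fixed. The first term tends to zero by \eqref{holder}. The third tends to zero because the test parts have total length $O(1/N)$. In the second term the integrand is adapted, and
\[
|g-\hat g|\le|\gamma(t)-\gamma(t_{\rm c})|+|\gamma(t_{\rm c})-\hat\gamma|+(2\Gamma/\sigma_0)|\sigma-\hat\sigma| .
\]
By \eqref{holder} and \eqref{err}, the time integral of its square tends to zero in probability on $\mathcal G$. Since $\theta$ is bounded, so does the integral against $\dd Y$. The probability bound therefore holds for large $N$. \hfill$\square$

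\subsection{Proof of Lemma~\ref{lem:data}}\label{app:data}

Let $v$ take the values $0,e_1,\dots,e_m$ on $m+1$ equal subintervals of $[0,h]$. Consider random variables indexed by the plant and by $|x_0|\le b$, with uniformly bounded second moments. Call one \emph{estimable} if it is a limit in probability, uniformly in the index, of continuous functions of finitely many samples of $(Hx^v,Y)$. The functions must not depend on the index. Within this class of variables, estimability is preserved by continuous operations and by uniform limits in probability.

Suppose that $z(t)=HWx^v(t)$ is estimable for every $t$. This is true for the empty word. We have $\dd z=f\dd t+g\,\dd Y$, where
\[
f=HW(A^\circ x^v+B^\circ v),\qquad g=HW(Cx^v+Dv).
\]
On each subinterval, $f$ and $g$ satisfy a bound of the form \eqref{holder}, uniformly in the index. Hence all the following limits are uniform.
\begin{enumerate}
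\item Sums of products of increments of $z$ and $Y$ converge to $\int g\,\dd t$.
\item Difference quotients of this integral converge to the one-sided values $g(t\pm)$.
\item Riemann sums then give $\int g\,\dd Y$, and hence $\int f\dd t$.
\item Difference quotients give $f(t\pm)$.
\end{enumerate}
The jumps of $v$ span $\R^m$. So the jumps of $f$ and $g$ show that $HWB^\circ$ and $HWD$ are estimable. By subtraction, $HWA^\circ x^v(t)$ and $HWCx^v(t)$ are estimable. Induction on the length of $W$ shows that $\mathscr D(M,x^v(h))$ is estimable.

Choose a continuous function of finitely many samples that estimates it within $\delta/2$ with probability at least $1-\delta/2$. Apply Lemma~\ref{lem:emul} to $v$, on a partition that contains these sampling times, with tolerance $\delta'\le h$. Evaluate the function on the actual outputs and the estimates $\widehat Y_k$. The samples are uniformly tight, and the function is uniformly continuous on compact sets. The result therefore has the required accuracy for small $\delta'$. Finally, $\int_0^h|u|^2\dd t\le2h+2\delta'\le4h$. \hfill$\square$

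\subsection{Proof of Proposition~\ref{prop:class}}\label{app:class}

Let $T$ be the random length of one round. We show that
\begin{equation}\label{half}
\E\big[e^{-r\lambda T/2}|x(T)|^r\big]\le\tfrac12|x_0|^r
\end{equation}
on $\mathscr K$. The round is positively homogeneous, so we may take $|x_0|=1$.

\emph{Step 1: the scale.} Write $\rho_\nu$ for the value of $\rho$ at level $\nu$. Suppose that $u=0$ and that $HWx$ vanishes on $[0,h]$ on some event. On that event its quadratic variation vanishes, and then so does its drift. Thus $HWCx$ and $HWA^\circ x$ vanish there as well. By induction and observability, $y$ vanishes identically with probability zero.

Hence $\PP(\rho_\nu\le1/\nu)$ decreases to zero. These probabilities are upper semicontinuous in $(M,x_0)$, so the convergence is uniform by Dini's argument. Since $\rho_\nu$ increases with $\nu$, for each $\delta>0$ there is $\nu_\delta$ with
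\begin{equation}\label{scale}
\PP(\rho_\nu\le1/\nu_\delta)\le\delta\qquad\text{for all }\nu\ge\nu_\delta .
\end{equation}

The experiment has energy at most $4h\rho^2$. By \eqref{est},
\begin{equation}\label{four}
\E\big[\rho^4+|x(h)|^4+|x(2h)|^4\big]\le c_0,
\end{equation}
where $c_0$ does not depend on $h$, $\nu$ or the experiment. Let $c_1=\max_{\mathscr K}e^{r|\lambda|}$. By \eqref{scale} and \eqref{four}, we can fix $b$ such that, for all large $\nu$ and every experiment,
\begin{equation}\label{abort}
c_1\E\big[|x(2h)|^r;\ |x(2h)|\ge b\rho\big]\le1/6 .
\end{equation}
Also fix $\epsilon>0$ with $c_1c_0^{r/4}\epsilon\le1/6$.

\emph{Step 2: the library.} Let $\mathscr Z$ be the compact set of data $\mathscr D(M,\xi)$ with $M$ in $\mathscr K$ and $|\xi|\le b$. For $d\in\mathscr Z$, the fiber
\[
\mathscr F_d=\{(M,\lambda,\xi):(M,\lambda)\in\mathscr K,\ \mathscr D(M,\xi)=d\}
\]
is compact. We claim that there are a time $T_d$ and a noise law $v$ such that, for $x^v(0)=\xi$,
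\begin{equation}\label{target}
e^{-r\lambda T_d/2}\,\E|x^v(T_d)|^r<\epsilon/2\qquad\text{on }\mathscr F_d .
\end{equation}

Fix one element $(M_0,\lambda_0,\xi_0)$ of the fiber, and restrict its equation \eqref{normal} to $V(M_0,\xi_0)$. By Lemma~\ref{lem:iso}, the state of every other element is the image of this state under a uniformly bounded map, when both are driven by the same $Y$ and the same input. Furthermore, under $\PP_{\theta(M)}$ the restricted system is similar to $M$ restricted to $V(M,\xi)$. It therefore has a gain with spectral abscissa less than $\lambda$.

If $r=1$, apply Proposition~\ref{prop:core} to the restricted system, with $\Theta$ the set of pairs $(\theta(M),\lambda)$ that occur in the fiber. For large $T_d$, this gives a $Y$-adapted input that satisfies \eqref{target} with $\epsilon/4$. The input is square-integrable because the gains are bounded. Approximate it in $L^2(\PP_0)$ by a noise law. The densities \eqref{girs} are bounded in $L^2(\PP_0)$ over the fiber. So \eqref{est} and the Cauchy--Schwarz inequality give \eqref{target}.

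If $r=2$, the whole fiber has the same $\theta$. Use one gain whose spectral abscissa is below the smallest $\lambda$ in the fiber. Take $T_d$ large and approximate its input in $L^2(\PP_\theta)$. This proves the claim.

For a fixed noise law, the left side of \eqref{target} is continuous in $(M,\lambda,\xi)$, by \eqref{est} and the continuity of $\theta$. Since $\mathscr K$ is compact and $|\xi|\le c|\mathscr D|$, there is $\delta_d>0$ such that \eqref{target} holds whenever $|\mathscr D(M,\xi)-d|\le3\delta_d$. Lemma~\ref{lem:emul} now gives a sampled-data law $\Pi_d$, with bounded input, such that
\begin{equation}\label{lib}
e^{-r\lambda T_d/2}\,\E|x(T_d)|^r\le\epsilon\quad\text{if }|\mathscr D(M,\xi)-d|\le3\delta_d .
\end{equation}
Cover $\mathscr Z$ by finitely many open balls with centers $d$ and radii $\delta_d$. Their centers index the library. Let $\delta_0$ be the smallest radius.

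\emph{Step 3: the experiment.} Call the estimate \emph{accurate} if $\rho>0$ and $|\widehat{\mathscr D}-\mathscr D(M,x(2h)/\rho)|\le\delta_0$. Split the left side of \eqref{half} into three events.

First, suppose that the estimate is accurate and a library law is run. Then \eqref{lib} applies conditionally at time $2h$. This event contributes at most $c_1\epsilon\,\E\rho^r\le1/6$.

Second, suppose that $\rho=0$, or that the estimate is accurate and no law is run. In the latter case the true data lie outside $\mathscr Z$. In both cases $|x(2h)|\ge b\rho$. By \eqref{abort}, this event contributes at most $1/6$.

Third, let $\mathcal B$ be the event that $\rho>0$ and the estimate is not accurate. The library is finite and its inputs are bounded. So, given the past at time $2h$, the expectation of $e^{-r\lambda T/2}|x(T)|^r$ is at most $c(|x(2h)|+\rho)^r$. By \eqref{four}, $\mathcal B$ contributes at most $c\,\PP(\mathcal B)^{1/2}$, where $c$ does not depend on $\nu$ or on the experiment. Take $\nu\ge\nu_\delta$ large, and use Lemma~\ref{lem:data} with radius $b'$ and tolerance $\delta\le\delta_0$. Then
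\[
\PP(\mathcal B)\le\delta+\PP(|x(h)|>b'\rho)\le2\delta+c_0(\nu_\delta/b')^4 .
\]
For small $\delta$ and then large $b'$, the contribution is at most $1/6$. This proves \eqref{half}.

\emph{Step 4: repeated rounds.} Let $\tau_k$ be the starting time of round $k$, with $\tau_0=0$. By \eqref{half} and the strong Markov property,
\[
\E\big[e^{-r\lambda\tau_k/2}|x(\tau_k)|^r\big]\le2^{-k}|x_0|^r .
\]
The length of a round is at least $2h$ and is bounded, and $|u|\le c\rho$ within it. By \eqref{est}, the conditional expectation of $\sup(|x|+|u|)^r$ over round $k$ is at most $c|x(\tau_k)|^r$. Summing over $k$ proves the proposition. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:slq}}\label{app:slq}

At $P^*(M)$, the derivative of the Riccati map is the adjoint of a stable Lyapunov operator. By the implicit function theorem and uniqueness, $P^*$ is continuous on $\mathscr M$. Since $s_{\rm c}$ is upper semicontinuous, $\mathscr M\times\{\lambda\}$ is a compact class for some $\lambda<0$. Proposition~\ref{prop:class} with $r=2$ then gives a law $\Pi$ whose input is admissible and whose cost from any state $\xi$ is at most $c_2|\xi|^2$.

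We run one round of Algorithm~\ref{alg:mf}, with a new library, and then switch to $\Pi$. The resulting input is admissible. Let $|x_0|=1$ and $\epsilon>0$. By \eqref{est}, both the cost on $[0,2h]$ and $\E|x(2h)-x_0|^2$ are $O(h)$, uniformly in $\nu$ and in the experiment. Fix $h$ so small that the cost on $[0,2h]$ plus $\E[x(2h)^\top P^*x(2h)]$ is at most $x_0^\top P^*x_0+\epsilon$. Then fix $b$ so that \eqref{abort} holds with $\epsilon$ in place of $1/6$.

In Step~2 of Appendix~\ref{app:class}, replace \eqref{target} by
\begin{multline*}
\E\Big[\int_0^{T_d}(y^\top Qy+v^\top Rv)\dd t+c_2|x^v(T_d)|^2\Big]\\
<\xi^\top P^*(M)\xi+\epsilon/2 .
\end{multline*}
By Lemma~\ref{lem:iso}, and because $\theta$ is fixed, all elements of a fiber have the same admissible inputs and the same costs. The optimal input of one element is thus optimal for all. It satisfies the new inequality with $\epsilon/4$ for large $T_d$, so a nearby noise law satisfies it as stated. Both sides are continuous in $(M,\xi)$, and Lemma~\ref{lem:emul} approximates both the state and the input in $L^2$. The library is therefore obtained as before.

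Finally, compare the cost after time $2h$ with $x(2h)^\top P^*x(2h)$ on the three events of Step~3. The expected excess is at most $\epsilon\,\E\rho^2$ on the first, $c\epsilon$ on the second, and $c'\PP(\mathcal B)^{1/2}$ on the third. Here $c$ depends only on $c_2$ and $P^*$, while $c'$ may depend on the library. The last term can be made less than $\epsilon$ by the choice of $\nu$ and of the experiment. Taking $\epsilon$ small proves the corollary. \hfill$\square$

\end{document}
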